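# Relaxed Modulus-Based Matrix Splitting Methods with Graded Parameters Converge When the System Matrix and the Splitting Matrix Are P-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the relaxed modulus-based matrix splitting method for the linear complementarity problem, with a prescribed splitting $A=M-N$ and a prescribed relaxed matrix $R$. We prove that if $A$ and $M-R$ are $P$-matrices, then the method converges globally and linearly for an explicit family of diagonal parameter matrices $\Omega$ with large, widely separated entries. The choice $R=0$ is allowed. Hence the original modulus algorithm and the unshifted modulus-based Jacobi, Gauss–Seidel, SOR and AOR methods solve every $P$-matrix problem once $\Omega$ is suitably chosen. The hypotheses are sharp: convergence with factor $1-c/t$ along some ray $\Omega=t\Omega_0$, for all large $t$, holds if and only if both matrices are $P$-matrices. The convergence theorem extends to nonlinear problems with Lipschitz uniform $P$-functions. The parameters and the iteration bound that we obtain are exponential in the dimension.

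**Keywords:** linear complementarity problem; modulus-based method; matrix splitting; $P$-matrix; convergence

**MSC:** 90C33; 65F10; 65K15

## 1. Introduction

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(q,A)$ asks for a vector $z$ such that
$$z\ge0,\qquad w=Az+q\ge0,\qquad z^Tw=0. \tag{1}$$
It is uniquely solvable for every $q$ exactly when $A$ is a $P$-matrix [1].

The modulus algorithm goes back to van Bokhoven [2], and Schäfer [3] studied it for some nonsymmetric $P$-matrices. Bai [4] combined it with a splitting $A=M-N$ and a positive diagonal matrix $\Omega$, obtaining the modulus-based matrix splitting (MMS) methods. Their convergence theory for $H_+$-matrices was improved in [5–7].

Wu, Li and Agarwal [8] added a relaxed matrix $R$, which gives the RMMS method. Their main result [8, Theorem 3] proves convergence when $A$ is an $H_+$-matrix, $\langle M-R\rangle-|N-R|$ is a nonsingular $M$-matrix and $\Omega\ge\operatorname{diag}(A)$. They also give criteria for $P$-matrices, and Sengar, Kumar and Deepmala [9] have recently done so for shifted splittings; see [10] for a review. These criteria include an additional contraction hypothesis. As we show in Section 5, it forces all eigenvalues of $A$ into the open right half-plane, which already excludes some $P$-matrices of order three. Other kinds of algorithms do handle all $P$-matrices, for instance least-index pivoting [11] and the feasibility-based projection methods of [12]. We know of no such result in the literature for the modulus algorithm or the classical MMS methods.

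In this paper, the matrix hypotheses of [8, Theorem 3] are replaced by

$$A\ \text{ and }\ M-R\ \text{ are $P$-matrices.}$$

Under this assumption we obtain global linear convergence by choosing $\Omega$ alone (Theorem 1), and we show that the assumption is sharp for large $\Omega$ (Theorem 2). In exchange, $\Omega$ must be large and graded. The condition $\Omega\ge\operatorname{diag}(A)$ is not sufficient in this generality (Example 1).

The grading comes from the theorem of Fisher and Fuller [13] on stabilizing a linear iteration by a diagonal matrix. It does not settle the question by itself. For fixed $R$ and large $\Omega$, the iteration is close to the reflection $x\mapsto|x|$, so its negative components oscillate with almost no damping. Our main step is to show that the iteration follows two projected iterations. One is governed by $A$ and describes the positive part of the iterate. The other is governed by $M-R$ and describes the amplitude of the oscillation.

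The paper is arranged as follows. Section 2 collects notation and lemmas, and Section 3 recalls the method. Section 4 contains the convergence theorem, its converse and their consequences. Section 5 gives examples. Conclusions and open questions follow in Sections 6 and 7.

## 2. Preliminaries

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $\rho(\cdot)$ for the spectral radius, and $x_\pm=(|x|\pm x)/2$. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. A matrix $A$ is an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is a nonsingular $M$-matrix. It is a $P$-matrix ($P_0$-matrix) if all its principal minors are positive (nonnegative). Every $H_+$-matrix is a $P$-matrix, and so is the sum of a $P_0$-matrix and a positive diagonal matrix [1]. Following Mathias and Pang [14], put
$$c(A)=\min_{\|v\|=1}\max_i\,v_i(Av)_i .$$

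**Lemma 1** ([1,14]). *The following are equivalent: $A$ is a $P$-matrix; $c(A)>0$; LCP$(q,A)$ has exactly one solution for every $q$.*

For $0<\mu\le\ell$, let $\mathcal P(\mu,\ell)$ be the class of maps $\Phi:\mathbb R^n\to\mathbb R^n$ such that, for all $u,v$,
$$\|\Phi(u)-\Phi(v)\|\le\ell\|u-v\|,\qquad \max_i\,(u_i-v_i)\bigl(\Phi_i(u)-\Phi_i(v)\bigr)\ge\mu\|u-v\|^2. \tag{2}$$
These are the Lipschitz uniform $P$-functions. For a $P$-matrix $A$, the map $z\mapsto Az+q$ belongs to $\mathcal P(c(A),\|A\|)$.

A *box* is a product $X=X_1\times\dots\times X_n$ of nonempty closed intervals, which may be unbounded or single points. A vector $y\in X$ solves VI$(X,\Phi)$ if $(t-y_i)\Phi_i(y)\ge0$ for all $i$ and all $t\in X_i$. Equivalently, $y=\operatorname{proj}_X(y-H\Phi(y))$, where $H$ is any positive diagonal matrix.

**Lemma 2** ([15, Proposition 3.5.10]). *If $X$ is a box and $\Phi\in\mathcal P(\mu,\ell)$, then VI$(X,\Phi)$ has exactly one solution.*

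The next lemma is a discrete version of the familiar stability of the one-dimensional Skorokhod map (cf. [16]).

**Lemma 3.** *Let $Y$ be a closed interval and $\theta\ge0$. Let real sequences satisfy $|u^s-y^s|\le\theta$ and, for $s\le k<T$,*
$$y^{k+1}=\operatorname{proj}_Y(y^k+d^k),\qquad u^{k+1}=u^k+d^k+\nu^k,\qquad \operatorname{dist}(u^{k+1},Y)\le\theta .$$
*Suppose that $u^{k+1}\le\inf Y+\theta$ whenever $\nu^k>0$, and $u^{k+1}\ge\sup Y-\theta$ whenever $\nu^k<0$. Then $|u^k-y^k|\le\theta$ for $s\le k\le T$.*

**Proof.** Assume $u^k\le y^k+\theta$. If $\nu^k>0$, then $u^{k+1}\le\inf Y+\theta\le y^{k+1}+\theta$. If $\nu^k\le0$, then
$$u^{k+1}\le\min\{y^k+d^k,\sup Y\}+\theta\le y^{k+1}+\theta.$$
The upper bound follows by induction, and the lower bound is symmetric. □

## 3. Relaxed Modulus-Based Matrix Splitting Method

Throughout, $A=M-N$ and
$$B=M-R,\qquad\text{so that}\qquad N-R=B-A .$$

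**Method 1** ([8]). *Let $\gamma>0$, and let $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_n)$ be positive with $\Omega+B$ nonsingular. Starting from $x^0\in\mathbb R^n$, compute*
$$(\Omega+B)x^{k+1}=(B-A)x^k+(\Omega-A)|x^k|-\gamma q,\qquad z^k=\tfrac1\gamma(|x^k|+x^k). \tag{3}$$

For $R=0$ this is the MMS method, and for $M=A$, $R=0$ it is the modulus algorithm with parameter $\Omega$. Write $A=D-L-U$ with $D$ diagonal and $L$, $U$ strictly lower and upper triangular. The choice
$$M=\tfrac1\alpha(D-\beta L),\qquad \alpha>0,\quad\beta\in\mathbb R, \tag{4}$$
gives the relaxed modulus-based AOR (RMAOR) method. Its Jacobi, Gauss–Seidel and SOR versions correspond to $(\alpha,\beta)=(1,0)$, $(1,1)$ and $(\alpha,\alpha)$.

The fixed points of (3) correspond one-to-one to the solutions of (1) through $x^*=\frac\gamma2(z^*-\Omega^{-1}w^*)$; see [4]. With $F(z)=Az+q$, iteration (3) becomes
$$(\Omega+B)x^{k+1}=Bx^k+\Omega|x^k|-\gamma F(z^k). \tag{5}$$

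We call Method 1 *linearly convergent with factor* $\varrho\in(0,1)$ if for every $q$ there are $x^*$ and $C$ such that $\|x^k-x^*\|\le C\varrho^k\|x^0-x^*\|$ for all $x^0$ and $k$. For a diagonal matrix $S$ with diagonal entries $\pm1$, put
$$T_S=(\Omega+B)^{-1}\bigl(B-A+(\Omega-A)S\bigr).$$

**Lemma 4.** *If Method 1 is linearly convergent with factor $\varrho$, then $A$ is a $P$-matrix and $\rho(T_S)\le\varrho$ for every $S$.*

**Proof.** For each $q$, the vector $x^*$ is the only fixed point of (3). Hence $A$ is a $P$-matrix by Lemma 1. Given $S$, choose $q$ so that $x^*=S(1,\dots,1)^T$. If $x^0$ is close enough to $x^*$, all iterates stay in the orthant of $x^*$, and $x^k-x^*=T_S^k(x^0-x^*)$. Thus $\|T_S^k\|\le C\varrho^k$. □

## 4. Convergence Analysis

We first estimate a perturbed projection method with graded steps. The separation of time scales follows Fisher and Fuller [13], and the nested subproblems are of the kind that underlies Murty's least-index method [11].

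**Lemma 5.** *Let $\kappa\ge1$ and $\Phi\in\mathcal P(1/\kappa,1)$. Let $X$ be a box, and let $y^*$ solve VI$(X,\Phi)$. Let $H=\operatorname{diag}(h_1,\dots,h_n)$ be positive, with $h_1\le1/\kappa$ and $h_{i+1}\le h_i/(36\kappa^3)$. Put*
$$G=3\kappa^2h_1/h_n,\qquad\lambda=1-h_n/(2\kappa).$$
*If $y^s\in X$ and*
$$y^{k+1}=\operatorname{proj}_X\bigl(y^k-H(\Phi(y^k)+\eta^k)\bigr),\qquad\|\eta^k\|\le\bar\eta\qquad(s\le k<T),$$
*then*
$$\|y^k-y^*\|\le G\bigl(\lambda^{k-s}\|y^s-y^*\|+\bar\eta\bigr)\qquad(s\le k\le T). \tag{6}$$

**Proof.** For $y\in X$ and $0\le m\le n$, let $\Pi_my$ solve the variational inequality for $\Phi$ on
$$X_1\times\dots\times X_m\times\{y_{m+1}\}\times\dots\times\{y_n\}.$$
Then $\Pi_0y=y$, $\Pi_ny=y^*$ and $\Pi_my^*=y^*$. For $m\ge1$, put $\delta_m=\delta_m(y)=y_m-(\Pi_my)_m$.

*The partial solutions.* Let $v=\Pi_my-\Pi_my'$. For $i\le m$ we have $v_i\bigl(\Phi_i(\Pi_my)-\Phi_i(\Pi_my')\bigr)\le0$. If $v\ne0$, the maximum in (2) is therefore attained at some $j>m$, and $\|v\|^2/\kappa\le|v_j|\,\|v\|$. Hence
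$$\|\Pi_my-\Pi_my'\|\le\kappa\max_{j>m}|y_j-y_j'|. \tag{7}$$
Since $\Pi_{m-1}\Pi_my=\Pi_my$, it follows that $\|\Pi_{m-1}y-\Pi_my\|\le\kappa|\delta_m|$. Consequently
$$\|y-\Pi_my\|\le\kappa\sum_{j\le m}|\delta_j|. \tag{8}$$
Now apply (2) to the pair $\Pi_{m-1}y$, $\Pi_my$. The products with index $i<m$ are nonpositive, and those with $i>m$ vanish. Together with the Lipschitz bound, this gives
$$\Phi_m(\Pi_{m-1}y)-\Phi_m(\Pi_my)=a_m\delta_m\quad\text{for some }a_m\in[1/\kappa,\kappa]. \tag{9}$$

*One step.* Let $y=y^k$, $y'=y^{k+1}$ and $t_m=(\Pi_my)_m$. Put
$$\bar y_m=\operatorname{proj}_{X_m}\bigl(y_m-h_m\Phi_m(\Pi_{m-1}y)\bigr),\qquad\sigma_m=|\bar y_m-y_m|.$$
We also have $t_m=\operatorname{proj}_{X_m}(t_m-h_m\Phi_m(\Pi_my))$. By (9), the arguments of these two projections differ by $(1-h_ma_m)\delta_m$. A projection onto an interval is nondecreasing and nonexpansive, so $\bar y_m-t_m=\vartheta\delta_m$ with $0\le\vartheta\le1-h_m/\kappa$. Therefore
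$$\sigma_m\ge h_m|\delta_m|/\kappa,\qquad|\bar y_m-t_m|=|\delta_m|-\sigma_m .$$
By (8), $|y'_m-\bar y_m|\le h_m\xi_m$, where $\xi_m=\bar\eta+\kappa\sum_{j<m}|\delta_j|$. In particular, $|y_m'-y_m|\le\sigma_m+h_m\xi_m$. Using (7) for the change of $t_m$, we obtain
$$|\delta_m(y')|\le|\delta_m|-\sigma_m+h_m\xi_m+\kappa\sum_{j>m}(\sigma_j+h_j\xi_j). \tag{10}$$

*A Lyapunov function.* Let $g_m=(4\kappa)^{m-1}$ and $V(y)=\sum_mg_m|\delta_m(y)|$. Since $\kappa\sum_{m<j}g_m\le g_j/3$, inequality (10) yields
$$V(y')\le V(y)-\tfrac23\sum_mg_m\sigma_m+\tfrac43\sum_mg_mh_m\xi_m .$$
The grading gives $g_{j+1}h_{j+1}\le g_jh_j/(9\kappa^2)$. Hence $\sum_{j>m}g_jh_j\le g_mh_m/(8\kappa^2)$ and $\sum_jg_jh_j\le\frac98h_1$. It follows that
$$V(y')\le V(y)-\Bigl(\frac2{3\kappa}-\frac1{6\kappa}\Bigr)\sum_mg_mh_m|\delta_m|+\tfrac32h_1\bar\eta\le\lambda V(y)+\tfrac32h_1\bar\eta .$$
Thus $V(y^k)\le\lambda^{k-s}V(y^s)+3\kappa(h_1/h_n)\bar\eta$.

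Finally, $\|y-y^*\|\le\kappa V(y)$ by (8), while $|\delta_m|\le2\kappa\|y-y^*\|$ by (7). Since $\sum_mg_m\le\frac43(4\kappa)^{n-1}\le\frac43h_1/h_n$, we have $V(y)\le\frac83\kappa(h_1/h_n)\|y-y^*\|$. This proves (6). □

**Theorem 1.** *Let $A$ and $B=M-R$ be $P$-matrices. Choose*
$$0<\mu\le\min\{c(A),c(B)\},\qquad\ell\ge\max\{\|A\|,\|B\|\},$$
*and put $\kappa=\ell/\mu$. Suppose that the positive diagonal matrix $\Omega$ satisfies*
$$\omega_{i+1}\ge36\kappa^3\omega_i\quad(1\le i<n),\qquad\omega_1\ge3000\,\ell\kappa^4(\omega_n/\omega_1)^2. \tag{11}$$
*Define*
$$G=3\kappa^2\omega_n/\omega_1,\qquad K=2\bigl\lceil(\omega_n/\mu)\ln(24G^2)\bigr\rceil+1.$$
*Then Method 1 is well defined, and for every $\gamma>0$, $q$ and $x^0$,*
$$\|x^k-x^*\|\le15\,G^2\,2^{-\lfloor k/K\rfloor}\|x^0-x^*\|\qquad(k\ge0). \tag{12}$$
*In particular, $z^k$ converges to the unique solution of LCP$(q,A)$. Condition (11) holds for $\omega_i=\ell\tau^{2n+i}$ with any $\tau\ge36\kappa^3$, and it is preserved when $\Omega$ is multiplied by $t\ge1$.*

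**Proof.** The last sentence follows by substitution. The matrix $\Omega+B$ is a $P$-matrix, hence nonsingular. We work with (5), and the only property of $F$ that we use is $F\in\mathcal P(\mu,\ell)$.

Replacing $x$ by $2x/\gamma$, we may assume $\gamma=2$, so that $z^k=x^k_+$. Dividing $F$, $B$ and $\Omega$ by $\ell$, we may assume $\ell=1$. Put $H=2\Omega^{-1}$ and $h=h_1=\max_ih_i$. By (11), Lemma 5 applies to $F$ and to $y\mapsto By$, with the stated $G$ and with $\lambda=1-\mu/\omega_n$. Moreover,
$$G\ge3,\qquad40G^2h\le\tfrac14. \tag{13}$$

Let $z^*$ solve VI$(\mathbb R^n_+,F)$, and put $w^*=F(z^*)$ and $b=\Omega^{-1}w^*$. Then $b\ge0$, $b_iz_i^*=0$ and $x^*=z^*-b$. Define
$$e^k=x^k-x^*,\qquad p^k=b-x^k_-,\qquad r^k=F(z^k)-w^*+\tfrac12B(e^{k+1}-e^k).$$
We have $e^k=(z^k-z^*)+p^k$, and both summands have norm at most $\|e^k\|$. Iteration (5) is equivalent to
$$x^{k+1}=|x^k|-2b-Hr^k, \tag{14}$$
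and hence to
$$z^{k+1}-z^k+p^{k+1}+p^k=-Hr^k. \tag{15}$$

Fix $T\ge1$ and put $E=\max_{0\le k\le T}\|e^k\|$. Then $\|r^k\|\le2E$ for $k<T$. For $1\le k\le T$, (14) gives $x_i^k\ge-2b_i-h_ir_i^{k-1}$, so
$$-b_i-2hE\le p_i^k\le b_i. \tag{16}$$
Inserting the same lower bound into (14) shows that, for $1\le k<T$,
$$x_i^k<0\quad\Longrightarrow\quad x_i^{k+1}\le h_i(r_i^{k-1}-r_i^k)\le4hE. \tag{17}$$

*Step 1: the positive part.* Put $u^k=z^k+\frac12HBe^k$. Then $\|u^k-z^k\|\le hE/2$, and (14) gives
$$u^{k+1}=u^k-HF(z^k)+\nu^k,\qquad\nu^k=x_-^k+x_-^{k+1}\ge0 .$$
Let $1\le k<T$ and $\nu_i^k>0$. Either $x_i^{k+1}<0$ or (17) applies. In both cases $z_i^{k+1}\le4hE$, and so $u_i^{k+1}\le\frac92hE$.

Define $y^1=z^1$ and $y^{k+1}=(y^k-HF(z^k))_+$. Apply Lemma 3 to each component, with $Y=[0,\infty)$ and $\theta=\frac92hE$. This gives $\|y^k-z^k\|\le5hE$ for $1\le k\le T$.

Thus $(y^k)$ satisfies the recursion of Lemma 5 with $X=\mathbb R^n_+$, $\Phi=F$ and $\eta^k=F(z^k)-F(y^k)$, where $\|\eta^k\|\le5hE$. Since $G\ge3$, we conclude that
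$$\|z^k-z^*\|\le G\bigl(\lambda^{k-1}\|e^1\|+7hE\bigr)\qquad(1\le k\le T). \tag{18}$$

*Step 2: the oscillation.* Fix $s$ with $1\le s\le T$, and put
$$Z=\max_{s\le k\le T}\|z^k-z^*\|,\qquad\theta=Z+2hE,\qquad o^k=(-1)^kp^k .$$
By (15),
$$o^{k+1}=o^k+\tilde d^k+\tilde\nu^k,\qquad\tilde d^k=(-1)^kHr^k,\qquad\tilde\nu^k=(-1)^k(z^{k+1}-z^k). \tag{19}$$
Let $X=\prod_i[-b_i,b_i]$, and define $\tilde y^s=\operatorname{proj}_X(o^s)$ and $\tilde y^{k+1}=\operatorname{proj}_X(\tilde y^k+\tilde d^k)$. We claim that
$$\|o^k-\tilde y^k\|\le\theta\qquad(s\le k\le T). \tag{20}$$

By (16), $o_i^k$ lies within $2hE$ of $[-b_i,b_i]$. This proves the claim for the components with $b_i=0$.

Suppose $b_i>0$. Then $z_i^*=0$, so $0\le z_i^k\le Z$. By (19), $|o_i^{k+1}-o_i^k|\le\theta$ for $s\le k<T$. Assume that $\tilde\nu_i^k\ne0$, and let $\varsigma$ be its sign. Let $j\in\{k,k+1\}$ be the index at which $z_i^j$ is larger. In both cases $\varsigma=-(-1)^j$. Since $z_i^j>0$, we have $p_i^j=b_i$, that is, $o_i^j=-\varsigma b_i$. Therefore $|o_i^{k+1}+\varsigma b_i|\le\theta$. This is the endpoint condition of Lemma 3, and (20) follows.

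Next, $(-1)^k(p^{k+1}-p^k)=-(o^{k+1}+o^k)$. Substituting this into the definition of $r^k$ gives $\tilde d^k=-H(B\tilde y^k+\tilde\eta^k)$, where
$$\tilde\eta^k=B\Bigl(o^k-\tilde y^k+\tfrac12(o^{k+1}-o^k)\Bigr)-(-1)^k\Bigl(F(z^k)-w^*+\tfrac12B(z^{k+1}-z^k)\Bigr).$$
By (19), $\|o^{k+1}-o^k\|\le2hE+2Z\le2\theta$. The first term of $\tilde\eta^k$ thus has norm at most $2\theta$, and the second has norm at most $2Z$. Hence $\|\tilde\eta^k\|\le4\theta$.

The solution of VI$(X,\,y\mapsto By)$ is $0$, and $\|\tilde y^s\|\le\|e^s\|$. Lemma 5 and (20) now give
$$\|e^k\|\le Z+\|o^k\|\le Z+\theta+G\bigl(\lambda^{k-s}\|e^s\|+4\theta\bigr)\le G\lambda^{k-s}\|e^s\|+5G\theta .$$
By (18), $\theta\le G(\lambda^{s-1}\|e^1\|+8hE)$. In view of (13),
$$\|e^k\|\le G\lambda^{k-s}\|e^s\|+5G^2\lambda^{s-1}\|e^1\|+\tfrac14E\qquad(1\le s\le k\le T). \tag{21}$$

*Step 3: boundedness and decay.* From (14), $e^1=|x^0|-|x^*|-Hr^0$. Hence
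$$\|e^1\|\le\|e^0\|+h\bigl(\tfrac32\|e^0\|+\tfrac12\|e^1\|\bigr),$$
and $h\le\frac14$ gives $\|e^1\|\le2\|e^0\|$. Taking $s=1$ in (21), we get
$$E\le2(G+5G^2)\|e^0\|+\tfrac14E,\qquad\text{so}\qquad E\le15G^2\|e^0\|.$$
Since $T$ was arbitrary, the numbers $E_j=\sup_{k\ge j}\|e^k\|$ are finite, and $E_0\le15G^2\|e^0\|$.

Write $K=2m+1$, so that $6G^2\lambda^m\le\frac14$. For $s=m+1$ and $k\ge K$, (21) yields
$$\|e^k\|\le\bigl(6G^2\lambda^m+\tfrac14\bigr)E_0\le\tfrac12E_0.$$
The same argument applies to the iteration started at $x^j$. Therefore $E_{j+K}\le\frac12E_j$ for all $j$, which proves (12). □

**Remark 1.** The matrix hypotheses of [8, Theorem 3] imply those of Theorem 1. Indeed, if $\langle B\rangle-|B-A|$ is a nonsingular $M$-matrix, then so is $\langle B\rangle$. Also $|b_{ii}|>|b_{ii}-a_{ii}|$ and $a_{ii}>0$ force $b_{ii}>0$. Thus $B$ is an $H_+$-matrix. Under those stronger hypotheses, the earlier condition $\Omega\ge D$ is much milder than (11), and we do not recover it.

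We now show that the hypotheses of Theorem 1 cannot be weakened in the regime of large $\Omega$.

**Theorem 2.** *Fix $A=M-N$, $R$ and $\gamma>0$, and let $B=M-R$.*

*(i) The matrices $A$ and $B$ are both $P$-matrices if and only if there are a positive diagonal matrix $\Omega_0$ and a constant $c>0$ such that, for all sufficiently large $t$, Method 1 with $\Omega=t\Omega_0$ is linearly convergent with factor $1-c/t$.*

*(ii) Suppose that $B$ has a negative principal minor. Then, for every positive diagonal $\Omega$ with $\min_i\omega_i$ sufficiently large, there are $q$ and $x^0$ for which $z^k$ alternates between two distinct vectors.*

**Proof.** (i) Let $A$ and $B$ be $P$-matrices, and let $\Omega_0$ satisfy (11). For $\Omega=t\Omega_0$ with $t\ge1$, the constant $G$ does not depend on $t$, and $K=O(t)$. So (12) gives a factor $2^{-1/K}\le1-c/t$ for some $c>0$.

Conversely, $A$ is a $P$-matrix by Lemma 4. Let $J$ be a nonempty index set, and let $S$ have diagonal entries $-1$ on $J$ and $+1$ elsewhere. Put $\varepsilon=c/(2t)$. Lemma 4 gives $\rho(T_S)<1-\varepsilon$, so $\det((1-\varepsilon)I+T_S)>0$. For large $t$ we also have $\det(\Omega+B)>0$. Hence the matrix
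$$(\Omega+B)\bigl((1-\varepsilon)I+T_S\bigr)$$
has positive determinant. Its $j$th column is that of $(2-\varepsilon)(\Omega+B)-2A$ if $j\notin J$, and that of $(2-\varepsilon)B-\frac c2\Omega_0$ if $j\in J$. Divide each column with $j\notin J$ by $2\omega_j$ and let $t\to\infty$. These columns tend to the corresponding unit vectors, so
$$\det\bigl(2B-\tfrac c2\Omega_0\bigr)_{JJ}\ge0 .$$
Thus $B-\frac c4\Omega_0$ is a $P_0$-matrix, and $B$ is a $P$-matrix.

(ii) Let $\det B_{JJ}<0$. For large $\min_i\omega_i$, the matrices $\Omega+B$ and $W=\Omega+B-A$ are nonsingular, and
$$\Omega W^{-1}B=\bigl(I+(B-A)\Omega^{-1}\bigr)^{-1}B$$
is close to $B$. Then $(W^{-1}B)_{JJ}$ has negative determinant, and hence a negative eigenvalue. Let $f$ be a corresponding real eigenvector, extended by zeros outside $J$, and put $g=-W^{-1}Bf$. Then $g\ne0$, and $f_ig_i\ge0$ for all $i$.

Define $u=g_+-f_-$ and $u'=g_--f_+$. We have $u-u'=g+f$ and $|u|-|u'|=g-f$. Therefore
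$$(\Omega+2B-A)(u-u')+(\Omega-A)(|u|-|u'|)=2(Wg+Bf)=0 .$$
Choose $q$ so that (3) maps $u$ to $u'$. The last identity says that (3) also maps $u'$ to $u$. For $x^0=u$, the vectors $z^k$ alternate between $\frac2\gamma g_+$ and $\frac2\gamma g_-$, which are distinct. □

For the classical splittings we obtain exact criteria, with no restriction on the size of $\Omega$.

**Corollary 1.** *(i) The modulus algorithm ($M=A$, $R=0$) is linearly convergent for some positive diagonal $\Omega$ if and only if $A$ is a $P$-matrix.*

*(ii) Let $M$ be given by (4), and let $R$ be lower triangular. The RMAOR method is linearly convergent for some positive diagonal $\Omega$ if and only if $A$ is a $P$-matrix and $r_{ii}<a_{ii}/\alpha$ for all $i$. In particular, for $R=0$ such an $\Omega$ exists for every $P$-matrix, every $\alpha>0$ and every real $\beta$.*

**Proof.** A triangular matrix with positive diagonal is a $P$-matrix, so Theorem 1 gives sufficiency in both parts. By Lemma 4, $A$ must be a $P$-matrix. In (ii), the matrix $T_{-I}=(\Omega+B)^{-1}(B-\Omega)$ has the eigenvalues $(b_{ii}-\omega_i)/(b_{ii}+\omega_i)$. These lie in $(-1,1)$ only if $b_{ii}=a_{ii}/\alpha-r_{ii}>0$. □

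By comparison, [8, Theorem 4] treats $\Omega\ge D$, but it requires an $H_+$-matrix and restricts $\alpha$ and $\beta$ in terms of a spectral radius.

The constants $\mu$ and $\ell$ need not be known if $\Omega$ is allowed to change between stages.

**Corollary 2.** *Let $A$ and $M-R$ be $P$-matrices. For $s=1,2,\dots$, perform $s^{3n+1}$ steps of Method 1 with $\Omega=\operatorname{diag}(s^{2n+1},\dots,s^{3n})$, each stage continuing from the last iterate of the previous one. For every $q$ and $x^0$, the vectors $z$ obtained at the ends of the stages converge to $z^*$.*

**Proof.** For large $s$, condition (11) holds, with $G=O(s^{n-1})$ and $K=O(s^{3n}\ln s)$. By (12), stage $s$ then at least halves the distance to its fixed point $x_s^*$. The distances $\Delta_s$ at the ends of the stages thus eventually satisfy
$$\Delta_s\le\tfrac12\bigl(\Delta_{s-1}+\|x_s^*-x_{s-1}^*\|\bigr).$$
Since $x^*_s\to\frac\gamma2z^*$, we get $\Delta_s\to0$, and the assertion follows. □

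The proof of Theorem 1 was written for a general map $F$, so it also gives the following result. For $F(z)=Az+q+\varphi(z)$ and $R=0$, iteration (5) is the usual MMS method for nonlinear complementarity problems (see, e.g., [17]).

**Corollary 3.** *Let $F\in\mathcal P(\mu,\ell)$, $c(B)\ge\mu$ and $\|B\|\le\ell$. Let $\Omega$ satisfy (11) with $\kappa=\ell/\mu$, and let $z^*$ be the unique solution of*
$$z\ge0,\qquad F(z)\ge0,\qquad z^TF(z)=0.$$
*Then, for every $x^0$, iteration (5) satisfies (12) with $x^*=\frac\gamma2(z^*-\Omega^{-1}F(z^*))$, and $z^k\to z^*$.*

## 5. Examples

The examples in this section are exact; no floating-point experiments are reported. We first determine how far the earlier $P$-matrix criteria reach. Put
$$Q_1=(\Omega+B)^{-1}(B-A),\qquad Q_2=(\Omega+B)^{-1}(\Omega-A).$$
Theorem 1 of [8] assumes $\|Q_1\|_2+\|Q_2\|_2<1$. Corollary 2 of [8] and Theorem 4.1 of [9] assume $\rho(|Q_1|+|Q_2|)<1$. The hypothesis of [8, Theorem 2] implies the latter inequality with $R$ replaced by $0$.

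**Proposition 1.** *If either inequality holds for some $B$ and some positive diagonal $\Omega$, then all eigenvalues of $A$ have positive real part.*

**Proof.** In both cases $I-Q_1=(\Omega+B)^{-1}(\Omega+A)$ is nonsingular. Put
$$C=(\Omega+A)^{-1}(\Omega-A)=(I-Q_1)^{-1}Q_2 .$$
In the first case, $\|C\|_2<1$. In the second case, $|C|\le(I-|Q_1|)^{-1}|Q_2|$, and the right-hand side has spectral radius less than one by the regular splitting theorem [18]. A nonnegative matrix with spectral radius less than one is diagonally similar to a strict contraction in the Euclidean norm.

So in both cases $\|\Lambda C\Lambda^{-1}\|_2<1$ for some positive diagonal $\Lambda$. With $\hat A=\Lambda A\Lambda^{-1}$, this means that
$$(\Omega+\hat A)(\Omega+\hat A)^T-(\Omega-\hat A)(\Omega-\hat A)^T=2(\hat A\Omega+\Omega\hat A^T)$$
is positive definite. Lyapunov's theorem completes the proof. □

The eigenvalues of $H_+$-matrices and of positive definite matrices also have positive real part.

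**Example 1.** Let
$$A=\begin{pmatrix}1&0&3\\3&1&0\\0&3&1\end{pmatrix}.$$
Its principal minors equal $1$ or $28$, so it is a $P$-matrix. Its eigenvalues are $4$ and $(-1\pm3\sqrt3\,\mathrm i)/2$. Hence none of the earlier criteria just discussed applies, whatever $M$, $R$ and $\Omega$ are chosen.

For the modulus algorithm with $\Omega=\omega I$, the matrix $T_I=(\omega I+A)^{-1}(\omega I-A)$ has spectral radius greater than one for every $\omega>0$. By Lemma 4, no scalar parameter gives linear convergence, however large it is.

On the other hand, $c(A)\ge1/20$. To see this, let $\|v\|=1$; by symmetry we may assume $v_3=1$. The products $v_i(Av)_i$ are
$$v_1(v_1+3),\qquad v_2(v_2+3v_1),\qquad1+3v_2.$$
If $v_1\ge1/60$, the first is at least $1/20$. If $v_2\ge-1/4$, the third is at least $1/4$. Otherwise the second exceeds $\frac14\cdot\frac15$.

We may therefore take $\ell=4$ and $\kappa=80$. By Theorem 1, both the modulus algorithm and the modulus-based Jacobi method converge for all $q$ and $x^0$ with $\Omega=4\operatorname{diag}(\tau^7,\tau^8,\tau^9)$, where $\tau=36\cdot80^3$. We have made no attempt to optimize these values.

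**Example 2.** Let $A=I$ and
$$B=\begin{pmatrix}1&2\\2&1\end{pmatrix}.$$
For every positive diagonal $\Omega$, the matrix $\Omega^{-1}B$ has a negative eigenvalue $-\vartheta$. If $\Omega+B$ is nonsingular, then $T_{-I}$ has the eigenvalue $-(1+\vartheta)/(1-\vartheta)$, whose modulus exceeds one. So no $\Omega$ gives linear convergence. A positive diagonal of $M-R$ is thus not enough for nontriangular splittings, even when $A=I$.

## 6. Conclusions

We have shown that the RMMS method converges globally for large graded $\Omega$ whenever $A$ and $M-R$ are $P$-matrices. These two conditions characterize convergence with factor $1-c/t$ along a suitable ray $t\Omega_0$. For the modulus algorithm and the classical AOR family, a linearly convergent choice of $\Omega$ exists exactly when the LCP is uniquely solvable for every $q$, and no relaxed matrix or shift is needed.

## 7. Discussion

Our results concern the range of validity of the methods and do not establish practical efficiency. With $\tau=36\kappa^3$, the explicit parameters give $\omega_n/\mu=\kappa\tau^{3n}$, so the iteration bound is exponential in $n$. The grading enters the proof only through estimate (6), used once for $A$ and once for $M-R$. It would be useful to identify structured classes for which this estimate holds with fewer scales. We also leave open whether convergence at a rate slower than that of Theorem 2(i) can be characterized when $M-R$ is a $P_0$-matrix but not a $P$-matrix.

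## References

1. Cottle, R.W.; Pang, J.-S.; Stone, R.E. *The Linear Complementarity Problem*; Academic Press: San Diego, CA, USA, 1992.
2. van Bokhoven, W.M.G. *Piecewise-Linear Modelling and Analysis*; Ph.D. Thesis, Eindhoven University of Technology, 1981.
3. Schäfer, U. On the modulus algorithm for the linear complementarity problem. *Oper. Res. Lett.* **2004**, *32*, 350–354.
4. Bai, Z.-Z. Modulus-based matrix splitting iteration methods for linear complementarity problems. *Numer. Linear Algebra Appl.* **2010**, *17*, 917–933.
5. Zhang, L.-L.; Ren, Z.-R. Improved convergence theorems of modulus-based matrix splitting iteration methods for linear complementarity problems. *Appl. Math. Lett.* **2013**, *26*, 638–642.
6. Li, W. A general modulus-based matrix splitting method for linear complementarity problems of H-matrices. *Appl. Math. Lett.* **2013**, *26*, 1159–1164.
7. Xu, W.-W. Modified modulus-based matrix splitting iteration methods for linear complementarity problems. *Numer. Linear Algebra Appl.* **2015**, *22*, 748–760.
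8. Wu, S.; Li, C.; Agarwal, P. Relaxed modulus-based matrix splitting methods for the linear complementarity problem. *Symmetry* **2021**, *13*, 503.
9. Sengar, A.K.S.; Kumar, B.; Deepmala. Solving large-scale sparse linear complementarity problems using a relaxed shifted matrix-splitting modulus-based iteration method. *arXiv* **2026**, arXiv:2609.11949.
10. Kumar, B.; Sengar, A.K.S.; Deepmala. Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: A review. *arXiv* **2026**, arXiv:2611.23948.
11. Murty, K.G. Note on a Bard-type scheme for solving the complementarity problem. *Opsearch* **1974**, *11*, 123–130.
12. Alcantara, J.H.; Lee, C.-P. Global convergence and acceleration of projection methods for feasibility problems involving union convex sets. *arXiv* **2022**, arXiv:2202.10052.
13. Fisher, M.E.; Fuller, A.T. On the stabilization of matrices and the convergence of linear iterative processes. *Proc. Cambridge Philos. Soc.* **1958**, *54*, 417–425.
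14. Mathias, R.; Pang, J.-S. Error bounds for the linear complementarity problem with a P-matrix. *Linear Algebra Appl.* **1990**, *132*, 123–136.
15. Facchinei, F.; Pang, J.-S. *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Vol. I; Springer: New York, NY, USA, 2003.
16. Krejčí, P.; Vladimirov, A. Lipschitz continuity of polyhedral Skorokhod maps. *Z. Anal. Anwend.* **2001**, *20*, 817–844.
17. Xia, Z.-C.; Li, C.-L. Modulus-based matrix splitting iteration methods for a class of nonlinear complementarity problem. *Appl. Math. Comput.* **2015**, *271*, 34–42.
18. Varga, R.S. *Matrix Iterative Analysis*; Prentice-Hall: Englewood Cliffs, NJ, USA, 1962.
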